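\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern, geometry, amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\ep}{\epsilon}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}

\begin{document}
\title{Compact real algebraic surfaces have finite Pythagoras number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pythagoras number of a ring is the least $p$ such that every sum of squares in it is a sum of $p$ squares. Choi, Dai, Lam and Reznick showed in 1982 that it is finite for the coordinate rings of real curves, and infinite for the plane and for real varieties of dimension at least three. Surfaces in general were left open. We prove that it is finite for every affine surface whose set of real points is compact, and that it is bounded by an absolute constant if the surface is also nonsingular. In particular, every nonnegative trigonometric polynomial in two variables is a sum of $20$ squares. In dimension $d$, we show that a strictly positive polynomial is a sum of $2^d+1$ squares on the torus, and of $8^{d+1}$ squares on any compact real variety. These bounds involve no denominators and do not depend on the degree. The squares come from Chatterjee's criterion for the convergence of gradient flow, together with his device of starting the flow next to a large positive weight.
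\end{abstract}

\section{A bound on the number of squares}\label{introsec}
\subsection{Background}
Let $A$ be a finitely generated commutative $\rr$-algebra. We write $X(A)$ for its set of real points, that is, the homomorphisms $A\to\rr$, with the Euclidean topology. The \emph{length} $\ell(f)$ of $f\in A$ is the least number of squares in $A$ whose sum is $f$. Dimension always means Krull dimension.

Two classical theorems represent positive functions as sums of squares. Pfister~\cite{pfister} proved that $2^d$ squares of \emph{rational} functions suffice on a variety of dimension $d$. Schm\"udgen~\cite{schmudgen} proved that if $X(A)$ is compact, then every $f\in A$ that is strictly positive on $X(A)$ is a sum of squares in $A$ itself. The first theorem controls the number of squares but needs denominators. The second needs no denominators, but the number of squares it produces depends on $f$. Mah\'e~\cite{mahe86, mahe90} extended Pfister's theorem to algebras without real points, and to strictly positive functions when denominators without real zeros are allowed.

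One might expect that the two conclusions cannot hold together. For instance, the lengths of sums of squares in $\rr[x,y]$ are unbounded~\cite{cdlr}, and the largest length grows linearly with the degree~\cite{scheiderer17}. We show that on compact varieties they do hold together. In \textsection\ref{surfsec} we use this to settle, for compact surfaces, the finiteness problem for Pythagoras numbers that was left open in~\cite{cdlr}.

\subsection{Main results}
Let $\rr[\tor^d]$ be the ring of real trigonometric polynomials on $\tor^d=(\rr/2\pi\zz)^d$, where $d\ge1$. Our first result is a Fej\'er--Riesz theorem in several variables with a fixed number of terms. The application needs it for matrices. It is proved in \textsection\ref{torusproof}.

\begin{thm}\label{torusthm}
Let $M$ be a symmetric $r\times r$ matrix over $\rr[\tor^d]$ that is positive definite at every point of $\tor^d$. Then $M=W^TW$ for a matrix $W$ over $\rr[\tor^d]$ with $(2^d+1)r$ rows. In particular, every strictly positive element of $\rr[\tor^d]$ is a sum of $2^d+1$ squares.
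\end{thm}

Thus, on the torus, one square more than Pfister's bound removes the denominators. In the factorizations of Dritschel~\cite{dritschel} and of Geronimo and Lai~\cite{geronimolai}, the number of terms depends on the polynomial.

Our second result applies to all compact varieties. The algebra may be singular or nonreduced, and the bound does not involve its degree or its number of generators. The proof is given in \textsection\ref{generalproof}.

\begin{thm}\label{generalthm}
Let $d\ge 1$, and let $A$ be a finitely generated $\rr$-algebra of dimension at most $d$ such that $X(A)$ is compact. If $f\in A$ is strictly positive on $X(A)$, then $\ell(f)\le 8^{d+1}$.
\end{thm}

Reznick~\cite{reznick} showed that a positive definite form becomes a sum of squares after multiplication by a power of $|x|^2=x_1^2+\cdots+x_n^2$. Theorem~\ref{generalthm} bounds the number of squares.

\begin{cor}\label{formcor}
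If $f$ is a positive definite form in $n\ge2$ variables, then $|x|^{2N}f$ is a sum of $8^n$ squares of forms for some $N\ge 0$.
\end{cor}

\begin{proof}
Let $A$ consist of the fractions $g/|x|^{2j}$, where $j\ge0$ and $g$ is a form of degree $2j$. This algebra is finitely generated of dimension $n-1$, and $X(A)$ is real projective space. Apply Theorem~\ref{generalthm} to $f/|x|^{\deg f}$ and clear denominators.
\end{proof}

\begin{rmk}[Degrees]
The squares in these results may have much higher degree than $f$, and we claim no bound on that degree. Cancellation among their leading terms is what allows their number to stay bounded. Such cancellation is impossible in $\rr[x,y]$.
\end{rmk}

\subsection{How gradient flow will be used}\label{roadmap}
The tool is the following criterion of Chatterjee~\cite[Theorem 1.1]{chatterjee}. Let $S$ be a nonnegative $C^2$ function on a finite-dimensional Euclidean space. Suppose that $|\nabla S|^2\ge\alpha S$ on the closed ball of radius $\delta$ about $w_0$, and that
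\begin{equation}\label{criterion}
4S(w_0)<\delta^2\alpha.
\end{equation}
Then the gradient flow of $S$ from $w_0$ converges to a zero of $S$ in that ball.

Chatterjee applies this to show that a neural network of fixed width can fit any number of linearly independent data points. He sets the first layer to zero and makes the output weights large and positive. The initial loss is then independent of their size, while $\alpha$ grows like its square.

We regard the number of squares as the width, and the coefficients of the polynomial as the data. On the torus we consider the equation
\begin{equation}\label{model}
\sum_{j=1}^k|a+Q_j|^2=ka^2+h
\end{equation}
for unknown complex trigonometric polynomials $Q_j$, and start the flow at $Q=0$. Again the initial loss does not depend on $a$, and $\alpha$ is at least $a^2$. Each $Q_j$ is confined to one orthant of frequencies. The linear terms then reach every frequency of $h$ as soon as $k=2^{d-1}$, and the quadratic terms do not raise the degree. The resulting condition on $h$ is independent of its degree. This matters because we use one further square, of uncontrolled degree, to reduce an arbitrary positive polynomial to the right side of~\eqref{model}.

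A general variety has no Fourier expansion. There we build the starting point on the cone at infinity.

\section{Application to real algebraic surfaces}\label{surfsec}
\subsection{Pythagoras numbers}
The \emph{Pythagoras number} $p(A)$ is the supremum of $\ell(f)$ over all sums of squares $f\in A$. A finitely generated domain $A$ is called \emph{real} if $X(A)$ is Zariski dense in its spectrum. Choi, Dai, Lam and Reznick~\cite{cdlr} proved the following for finitely generated $\rr$-algebras.
\begin{itemize}
\item If $\dim A\le 1$, then $p(A)<\infty$.
\item If $A$ is a real domain with $\dim A\ge3$, then $p(A)=\infty$.
\item $p(\rr[x,y])=\infty$.
\end{itemize}
This leaves the question of whether every real surface has infinite Pythagoras number, as the plane does.

\subsection{Earlier work in dimension two}
The local problem is well understood. Finiteness theorems for two-dimensional local rings were proved in~\cite{cdlr}, by Scheiderer~\cite{scheiderer01}, by Fernando~\cite{fernando}, and by Fernando, Ruiz and Scheiderer~\cite{frs}. For coordinate rings, B{\l}achut and Kowalczyk~\cite{bk} found further surfaces, of the form $z^2=f(x,y)$, with infinite Pythagoras number. Scheiderer~\cite{scheiderer06} proved that on a nonsingular affine surface with compact set of real points, every nonnegative polynomial is a sum of squares. His theorem does not bound their number. To our knowledge, no real affine surface was known to have finite Pythagoras number, and the question was undecided for the sphere and the torus.

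\subsection{Our results for surfaces}
The first result allows arbitrary singularities. It is proved in \textsection\ref{finiteproof}.

\begin{thm}\label{finitethm}
Let $A$ be a finitely generated $\rr$-algebra of dimension at most two such that $X(A)$ is compact. Then $p(A)<\infty$.
\end{thm}

Together with~\cite{cdlr}, this shows that \emph{a real affine domain with compact set of real points has finite Pythagoras number if and only if its dimension is at most two.} For nonsingular surfaces the bound is absolute, as we prove in \textsection\ref{smoothproof}.

\begin{thm}\label{smooththm}
Let $A$ be the coordinate ring of a nonsingular irreducible affine surface over $\rr$ such that $X(A)$ is compact. Then $p(A)\le 5124$. For the torus, $p(\rr[\tor^2])\le 20$.
\end{thm}

By Scheiderer's theorem~\cite{scheiderer06}, these bounds apply to every polynomial that is nonnegative on the surface.

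\begin{rmk}[The constants]
We have not tried to optimize the constants. The sphere and the torus both have function field $\rr(x,y)$, whose Pythagoras number is $4$ by~\cite{cep, pfister}. So $4$ is a lower bound for both rings. We do not determine the exact values, and we do not classify noncompact surfaces.
\end{rmk}

\begin{rmk}[Why is there no absolute bound in Theorem~\ref{finitethm}?]
Let $f$ be a ternary form of degree $2e$ that is a sum of squares. Comparing terms of lowest degree shows that $f$ has the same length in $\rr[x,y,z]/(x,y,z)^{2e+1}$ as in $\rr[x,y,z]$. These lengths are unbounded because $p(\rr[x,y])=\infty$, although each quotient has dimension zero.
\end{rmk}

\appendix
\refstepcounter{section}
\section*{Appendix}

\subsection{Proof of Theorem \ref{torusthm}}\label{torusproof}
We first specialize the criterion~\eqref{criterion} to quadratic equations. The outcome is a quantitative surjectivity statement of Lyusternik--Graves type.

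\begin{lmm}\label{flowlmm}
Let $E$ and $F$ be finite-dimensional Euclidean spaces, and let $a,b>0$. Let $\Lambda:E\to F$ be a linear map with a right inverse of norm at most $1/a$. Let $B:E\times E\to F$ be symmetric and bilinear, with $|B(v,w)|\le b|v||w|$. If $h\in F$ and $|h|<a^2/(8b)$, then $\Lambda w+B(w,w)=h$ for some $w\in E$.
\end{lmm}
\begin{proof}
Let $z(w):=\Lambda w+B(w,w)-h$ and $S(w):=|z(w)|^2$. Then $\nabla S(w)=2J(w)^Tz(w)$, where $J(w)=\Lambda+2B(w,\cdot)$. The hypothesis on $\Lambda$ gives $|\Lambda^Tz|\ge a|z|$ for all $z\in F$. If $|w|\le\delta:=a/(4b)$, then $J(w)-\Lambda$ has norm at most $a/2$, and hence $|\nabla S(w)|^2\ge a^2S(w)$. Finally,
\[
4S(0)=4|h|^2<\frac{a^4}{16b^2}=\delta^2a^2.
\]
Thus~\eqref{criterion} holds with $w_0=0$ and $\alpha=a^2$, and $S$ has a zero.
\end{proof}

For a smooth function $Q$ on $\tor^d$ with values in the complex $r\times r$ matrices, let
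\[
\|Q\|^2:=\sum_{\nu\in\zz^d}(1+|\nu|)^{2d}\,|\widehat Q(\nu)|^2,
\]
with the Frobenius norm on the Fourier coefficients. The pointwise adjoint $Q^*$ has the same norm as $Q$. There is a constant $b$, depending only on $d$, such that
\begin{equation}\label{algebra}
\|QQ'\|\le b\|Q\|\|Q'\|.
\end{equation}
This standard Sobolev estimate follows from the bound $(1+|\mu+\nu|)^d\le2^d((1+|\mu|)^d+(1+|\nu|)^d)$, Young's inequality, and the convergence of $\sum_\nu(1+|\nu|)^{-2d}$.

Let $k:=2^{d-1}$. For $d=1$, the next lemma is the familiar Wiener--Hopf factorization near the identity.

\begin{lmm}\label{orthantlmm}
Let $a>0$, and let $H$ be a trigonometric polynomial of any degree whose values are Hermitian $r\times r$ matrices. If $\|H\|<a^2/(8b)$, then
\[
ka^2I+H=P_1^*P_1+\cdots+P_k^*P_k
\]
for some $r\times r$ matrices $P_j$ of complex trigonometric polynomials.
\end{lmm}
\begin{proof}
Choose $D$ so that the frequencies of $H$ lie in $[-D,D]^d$. Let $F$ be the real space of all Hermitian-valued trigonometric polynomials with frequencies in this cube. For each of the $k$ vectors $s\in\{-1,1\}^d$ with $s_1=1$, let
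\[
O_s:=\{\nu\in\zz^d: 0\le s_i\nu_i\le D\text{ for all }i\}.
\]
Let $E$ be the real space of tuples $Q=(Q_s)$, where $Q_s$ is a complex $r\times r$ matrix polynomial with frequencies in $O_s$, normed by $|Q|^2=\sum_s\|Q_s\|^2$. Define
\[
\Lambda Q:=a\sum_s(Q_s+Q_s^*),\qquad
B(Q,Q'):=\frac12\sum_s\bigl(Q_s^*Q_s'+(Q_s')^*Q_s\bigr).
\]
The difference of two points of $O_s$ lies in $[-D,D]^d$, so both maps take values in $F$. By~\eqref{algebra} and the Cauchy--Schwarz inequality, $\|B(Q,Q')\|\le b|Q||Q'|$.

We now construct a right inverse of $\Lambda$. From each pair $\{\nu,-\nu\}$ of nonzero frequencies in the cube, select a member $\nu$ with $\nu_1\ge0$, and one set $O_s$ containing it. Given $Y\in F$, set $\widehat Q_s(\nu):=\widehat Y(\nu)/a$ for these choices. Give one $Q_s$ the constant term $\widehat Y(0)/(2a)$, and set all other coefficients to zero. Since $\widehat Y(-\nu)=\widehat Y(\nu)^*$, we have $\Lambda Q=Y$. Also, $|Q|\le\|Y\|/a$.

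Lemma~\ref{flowlmm} gives $Q$ with $\Lambda Q+B(Q,Q)=H$. The matrices $aI+Q_s$ have the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{torusthm}]
Choose $a>0$ so that $M-ka^2I$ is positive definite on $\tor^d$. Its positive square root is smooth, real and symmetric. The cubical Fourier partial sums $L$ of this square root are matrices over $\rr[\tor^d]$, and they converge to it in $\|\cdot\|$. By~\eqref{algebra}, we can choose $L$ so that the trigonometric polynomial
\[
H:=M-ka^2I-L^TL
\]
satisfies $\|H\|<a^2/(8b)$. Apply Lemma~\ref{orthantlmm}, and write $P_j=U_j+\sqrt{-1}\,V_j$ with $U_j,V_j$ over $\rr[\tor^d]$. Taking real parts gives
\[
M=L^TL+\sum_{j=1}^k(U_j^TU_j+V_j^TV_j).
\]
Stack these $2^d+1$ matrices to form $W$.
\end{proof}

\subsection{Proof of Theorem \ref{generalthm}}\label{generalproof}
The first lemma is due to Mah\'e~\cite{mahe86}. We recall its short proof. Put $s_n:=2^{n+1}+n-1$.

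\begin{lmm}\label{levellmm}
In a finitely generated $\rr$-algebra of dimension at most $n$ without real points, $-1$ is a sum of $s_n$ squares.
\end{lmm}
\begin{proof}
Since $1$ plus a nilpotent element is the square of a unit, we may assume that the algebra is reduced. Its total ring of fractions is a product of fields of transcendence degree at most $n$. By the Artin--Lang theorem none of them can be ordered, so in each of them $-1$ is a sum of $2^n$ squares~\cite{pfister}. This proves the case $n=0$. In general, it gives a nonzerodivisor $u$ with $\ell(-u^2)\le 2^n$. By induction applied modulo $u$, we have $1+\sigma=uv$ with $\ell(\sigma)\le s_{n-1}$. Then $-1=2\sigma+\sigma^2-u^2v^2$ has length at most $s_{n-1}+1+2^n=s_n$.
\end{proof}

Let $A\ne0$ be as in Theorem~\ref{generalthm}, and put $X:=X(A)$ and $\kappa:=2\cdot8^d$. Scale a set of generators of $A$ so that the sum of their squares is less than $1$ on $X$. By Schm\"udgen's theorem, we can enlarge it to a set of generators with
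\[
x_1^2+\cdots+x_n^2=1.
\]
Let $A_j$ be the span of the monomials of degree at most $j$ in these generators, and let $A_{-1}:=0$. The cone at infinity is the graded algebra
\[
G:=\bigoplus_{j\ge0}G_j,\qquad G_j:=A_j/A_{j-1}.
\]
Since $G_{\le j}$ and $A_j$ have the same dimension as vector spaces, $\dim G=\dim A\le d$. The algebra $G$ is generated by the classes of the $x_i$ in $G_1$, and the squares of these classes sum to zero. Hence every real point of $G$ vanishes on $G_1$. The next lemma provides the starting point for the flow.

\begin{lmm}\label{conelmm}
For arbitrarily large $D$, there are $P_1,\ldots,P_\kappa\in G_{\le D}$ such that
\[
\sum_jP_j^2=1\qquad\text{and}\qquad\sum_jP_jG_{\le D}=G_{\le2D}.
\]
\end{lmm}
\begin{proof}
By graded Noether normalization, there are $t_1,\ldots,t_d\in G_1$, some of them possibly zero, such that $G$ is a finite module over $\rr[t_1,\ldots,t_d]$. Fix homogeneous module generators, and let $c$ bound their degrees.

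Let $t$ be one of the $t_i$. The algebra $G/(1-t)$ has no real points. It has dimension at most $d-1$, because the minimal primes of $G$ are homogeneous and so do not contain $1-t$. By Lemma~\ref{levellmm}, $1+\sum_jz_j^2\in(1-t)G$ for some $s_{d-1}$ elements $z_j$. After multiplying their homogeneous components by powers of $t$, we may assume that all $z_j$ lie in one $G_m$. The homogeneous element $w:=t^{2m}+\sum_jz_j^2$ then equals $(1-t)v$ for some $v\in G$. Comparing degrees shows that the homogeneous components of $v$ are $w,tw,t^2w,\ldots$, so a power of $t$ annihilates $w$. Consequently, for all large $e$,
\begin{equation}\label{isotropic}
-t_i^{2e}\text{ is a sum of $s_{d-1}$ squares of elements of }G_e,\qquad 1\le i\le d.
\end{equation}

Fix such an $e\ge c$, and put $y_i:=t_i^e$ and $D:=(d+1)e$. A monomial of degree greater than $de$ in $t_1,\ldots,t_d$ is divisible by some $y_i$. Therefore $G_j=\sum_iy_iG_{j-e}$ for $j>D$. Applying this at most $d+1$ times, we get
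\[
G_{\le2D}=\sum_\nu y^\nu G_{\le D},
\]
where $\nu$ runs over the multi-indices with $\nu_1+\cdots+\nu_d\le d+1$. There are $\binom{2d+1}{d}\le4^d$ of these, and each $y^\nu$ lies in $G_{\le D}$.

For $\nu\ne0$, \eqref{isotropic} writes $-y^{2\nu}$ as a sum of squares of $s_{d-1}$ elements of $G_{\le D}$. Let the $P_j$ be all these elements together with all the $y^\nu$. Their squares cancel, except for the term $1$ from $\nu=0$. Their number is at most $4^d(2^d+d-1)\le\kappa$, and we pad the list with zeros.
\end{proof}

\begin{lmm}\label{largelmm}
For every $h\in A$, we have $\ell(C+h)\le\kappa$ for all sufficiently large $C\in\rr$.
\end{lmm}
\begin{proof}
Take $D$ and $P_j$ from Lemma~\ref{conelmm}, with $h\in A_{2D}$. Choose linear sections $\iota_j:G_j\to A_j$ of the quotient maps. For $\lambda>0$, let $\phi_\lambda:G\to A$ be the linear map that equals $\lambda^{-j}\iota_j$ on $G_j$. It sends $1$ to $1$, and maps $G_{\le j}$ bijectively onto $A_j$. Define
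\[
v*_\lambda w:=\phi_\lambda^{-1}\bigl(\phi_\lambda(v)\phi_\lambda(w)\bigr).
\]
If $v\in G_i$ and $w\in G_j$, then $v*_\lambda w=vw+\sum_{m<i+j}\lambda^{m-i-j}c_m$, where $c_m\in G_m$ does not depend on $\lambda$. So $*_\lambda$ converges on $G_{\le D}\times G_{\le D}$ to the product of $G$ as $\lambda\to\infty$.

Fix Euclidean norms on $E:=(G_{\le D})^\kappa$ and $F:=G_{\le2D}$, and let
\[
\Lambda_\lambda w:=2\sum_jP_j*_\lambda w_j,\qquad
B_\lambda(v,w):=\sum_jv_j*_\lambda w_j,\qquad
h_\lambda:=1-\sum_jP_j*_\lambda P_j.
\]
By Lemma~\ref{conelmm}, $\Lambda_\lambda$ converges to a surjective map and $h_\lambda\to0$. Also, $B_\lambda$ converges. Hence $\Lambda_\lambda$ and $B_\lambda$ satisfy the hypotheses of Lemma~\ref{flowlmm} with constants $a,b$ that are the same for all large $\lambda$. Fix a large $\lambda$ with $|h_\lambda|<a^2/(16b)$. For all large $C$, that lemma gives $w\in E$ with
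\[
\Lambda_\lambda w+B_\lambda(w,w)=h_\lambda+C^{-1}\phi_\lambda^{-1}(h).
\]
Applying $\phi_\lambda$, we obtain $\sum_j\phi_\lambda(P_j+w_j)^2=1+h/C$.
\end{proof}

It remains to remove the constant. Berr and W\"ormann~\cite{berrwormann} lower such a constant in many small steps in their proof of Schm\"udgen's theorem. We combine the steps into one identity, so that the length does not accumulate.

\begin{proof}[Proof of Theorem \ref{generalthm}]
The algebra $A[T]/(T^2+f)$ has dimension at most $d$ and no real points. By Lemma~\ref{levellmm}, $-1$ is a sum of $s_d$ squares $(a_j+b_jT)^2$ in it. Comparing coefficients in the basis $1,T$ gives
\[
f\sigma=1+\tau,\qquad\text{where }\sigma:=\sum_jb_j^2\text{ and }\tau:=\sum_ja_j^2.
\]
By Lemma~\ref{largelmm}, choose $C>0$ so that $u:=1-\sigma/C$ has length at most $\kappa$. Then choose $C'>0$ so that $\ell(C'+uf)\le\kappa$. Let $m\ge CC'$ be an even integer, and define
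\[
\Gamma(T):=\frac{1+T+\cdots+T^m}{C},\qquad q(T):=\Gamma(T)-C'T^m.
\]
Since $f(1-u)=(1+\tau)/C$, we have $f(1-u^{m+1})=(1+\tau)\Gamma(u)$. Equivalently,
\begin{equation}\label{identity}
f=u^m(C'+uf)+\tau\,\Gamma(u)+q(u).
\end{equation}

As $m$ is even, the first term has length at most $\kappa$. For the same reason $\Gamma$ is positive on $\rr$, so it is a sum of two squares, and the second term has length at most $2s_d$.

The polynomial $q$ is nonnegative on $[0,1]$ by the choice of $m$. By the Markov--Luk\'acs theorem, it has the form $Tv^2+(1-T)w^2$ or $v^2+T(1-T)w^2$ with $v,w\in\rr[T]$. The latter equals
\[
T\bigl(v^2+(1-T)^2w^2\bigr)+(1-T)\bigl(v^2+T^2w^2\bigr).
\]
In both cases, $\ell(q(u))\le2\ell(u)+2\ell(1-u)\le2\kappa+2s_d$. Thus~\eqref{identity} gives $\ell(f)\le3\kappa+4s_d$. Since $4s_d\le2\cdot8^d$ for $d\ge1$, this is at most $8^{d+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{finitethm}}\label{finiteproof}
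A sum of squares may have zeros, so Theorem~\ref{torusthm} does not apply to it directly. We will absorb the zeros into a bounded number of linear forms and be left with a positive definite matrix. Local-global arguments of this kind, without bounds, appear in~\cite{scheiderer06, bss}. We use two published results.
\begin{itemize}
\item (Forster~\cite{forster}.) A finitely generated module $\fa$ over a Noetherian ring $A$ can be generated by $\sup_\fp(\mu_\fp+\dim A/\fp)$ elements. Here $\fp$ runs over the primes of $A$, and $\mu_\fp$ is the least number of generators of $\fa_\fp$.
\item (Fernando, Ruiz and Scheiderer~\cite{frs}.) Let $K$ be a real field such that $-1$ is a sum of $\tau$ squares in each of its finite nonreal extensions. Then every positive semidefinite quadratic form in $n$ variables over $K[y]$ is a sum of $2n\tau$ squares of linear forms over $K[y]$.
\end{itemize}
The following consequence of the second result goes back to Fernando~\cite{fernando}.

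\begin{lmm}\label{jetlmm}
Over $\rr[x,y]/(x,y)^j$, every sum of squares of linear forms in $n$ variables is a sum of $2n$ such squares.
\end{lmm}
\begin{proof}
Lift the linear forms to $\rr[x,y]$, and let $q$ be the sum of their squares. Every finite nonreal extension of $K=\rr((x))$ contains $\sqrt{-1}$. So $q$ is a sum of $2n$ squares of linear forms over $K[y]$. These forms have no pole in $x$. Indeed, if the highest order of a pole were $m>0$, the coefficient of $x^{-2m}$ in $q$ would be a nonzero sum of squares of real polynomials. We can therefore reduce them modulo $(x,y)^j$.
\end{proof}

In the next two lemmas, $A$ is the coordinate ring of a nonsingular irreducible affine surface, and $X=X(A)$ is compact. For $\xi\in X$, a subscript $\xi$ denotes localization at the corresponding maximal ideal. We identify $A^r$ with the module of linear forms in $r$ variables. We fix a nonzero quadratic form $q=c^Tc$, where $c$ is a column of any finite number of such linear forms.

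\begin{lmm}\label{modulelmm}
There is a submodule $\fa\subseteq A^r$ with $4r$ generators and the following properties.
\begin{enumerate}
\item[(i)] The form $q$ is a sum of products of two elements of $\fa$.
\item[(ii)] For each $\xi\in X$, we have $q=v^TKv$, where $v$ is a column of generators of $\fa_\xi$, and $K$ is a symmetric matrix over $A_\xi$ with $K(\xi)$ positive definite.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $\fc\subseteq A^r$ be the module spanned by the entries of $c$, and let $n$ be its rank, so that $1\le n\le r$. Let $E=\fc^{**}\subseteq A^r$ be its reflexive hull. As $A$ is regular of dimension two, $E$ is locally free of rank $n$. The torsion-free module $\fc$ is free at all primes of height at most one, so $E/\fc$ has finite length. Let $Z\subseteq X$ be the finite set of real points in its support.

Fix $\xi\in Z$. Let $x,y$ generate the maximal ideal $\fm$ of $A_\xi$, and let $z_1,\ldots,z_n$ be a basis of $E_\xi$. Choose $N\ge1$ with $\fm^NE_\xi\subseteq\fc_\xi$. The column $w$ of the $2n$ forms $x^Nz_i$ and $y^Nz_i$ then equals $Uc$ for some matrix $U$ over $A_\xi$, and
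\[
q-\ep w^Tw=c^T(I-\ep U^TU)c.
\]
Choose $\ep>0$ so that $I-\ep U^TU$ is positive definite at $\xi$. This matrix has a Cholesky factorization over
\[
A_\xi/\fm^{4N}\cong\rr[x,y]/(x,y)^{4N},
\]
since in that ring every element with positive constant term is the square of a unit. So $q-\ep w^Tw$ is a sum of squares of linear forms in the $z_i$ modulo $\fm^{4N}$. By Lemma~\ref{jetlmm}, there is a column $\psi$ of $2n$ elements of $E_\xi$ such that $q-\ep w^Tw-\psi^T\psi$, as a form in the $z_i$, has all its coefficients in $\fm^{4N}$. Because $\fm^{4N}\subseteq x^{2N}\fm+y^{2N}\fm$, this remainder equals $w^TK'w$ for a symmetric matrix $K'$ with entries in $\fm$. Thus
\begin{equation}\label{localrep}
q=\psi^T\psi+w^T(\ep I+K')w.
\end{equation}
Let $\fa(\xi)\subseteq E_\xi$ be the $A_\xi$-module spanned by the $4n$ entries of $\psi$ and $w$. It contains $\fm^{2N}E_\xi$.

Now define
\[
\fa:=\{g\in E: g\in\fa(\xi)\text{ for all }\xi\in Z\}.
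\]
Each $E_\xi/\fa(\xi)$ has finite length and is supported at $\xi$. Hence $\fa_\xi=\fa(\xi)$ for $\xi\in Z$, and $\fa_\fp=E_\fp$ at every other prime $\fp$. By Forster's theorem, $\fa$ is generated by $\max\{4n,n+2\}\le4r$ elements.

Property (i) can be checked locally. It holds at the points of $Z$ by~\eqref{localrep}, and elsewhere because $\fc\subseteq E$. Property (ii) holds at the points of $Z$ by~\eqref{localrep}. At the other points of $X$ we have $\fa_\xi=\fc_\xi$, and we take $v=c$ and $K=I$.
\end{proof}

\begin{lmm}\label{gramlmm}
We have $q=g^TMg$, where $g$ is a column of $4r$ linear forms over $A$, and $M$ is a symmetric matrix over $A$ that is positive definite at every point of $X$.
\end{lmm}
\begin{proof}
Let $g$ be a column of $4r$ generators of $\fa$. By (i), $q=g^TM_0g$ for some symmetric $M_0$ over $A$.

Fix $\xi\in X$, and take $v$ and $K$ from (ii). There are matrices $U,V$ over $A_\xi$ with $g=Uv$ and $v=Vg$. For small $\ep>0$, the matrix
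\[
M':=V^T(K-\ep U^TU)V+\ep I
\]
is positive definite at $\xi$, and $g^TM'g=q$. Choose $\beta\in A$ such that $\beta(\xi)=1$ and $\beta M'$ has entries in $A$. Then $Y:=\beta(M'-M_0)$ is a symmetric matrix over $A$ with $g^TYg=0$, and $M_0+Y$ is positive definite on a neighborhood of $\xi$.

Finitely many such neighborhoods cover $X$. Let $Y_i$ be the corresponding matrices, and let $(\chi_i)$ be a continuous partition of unity subordinate to this cover. Then
\[
M_0+\sum_i\chi_iY_i=\sum_i\chi_i(M_0+Y_i)
\]
is positive definite on $X$. By the Stone--Weierstrass theorem, we can replace each $\chi_i$ on the left by an element of $A$ and keep positive definiteness. The resulting matrix $M$ satisfies $g^TMg=q$.
\end{proof}

Applying Theorem~\ref{torusthm} with $d=2$ to the $4r\times4r$ matrix $M$ gives the following.

\begin{cor}\label{toruscor}
Over $\rr[\tor^2]$, every sum of squares of linear forms in $r$ variables is a sum of $20r$ such squares.
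\end{cor}

\begin{proof}[Proof of Theorem \ref{finitethm}]
Let $A$ now be as in the theorem. By Noether normalization, there are $t_1,t_2\in A$ and $e_1,\ldots,e_r\in A$ with $A=\sum_i\rr[t_1,t_2]e_i$. After scaling, we may assume that $|t_1|,|t_2|<1$ on $X(A)$.

Let $f\in A$ be a sum of squares. Then $f=q(t;e)$, where $q(T;z)$ is a sum of squares of linear forms in $z_1,\ldots,z_r$ over the polynomial ring $\rr[T_1,T_2]$. Embed this ring in $\rr[\tor^2]$ by $T_i=\cos\theta_i$. By Corollary~\ref{toruscor}, $q$ is a sum of squares of $20r$ forms
\[
l_{j0}+l_{j1}\sin\theta_1+l_{j2}\sin\theta_2+l_{j3}\sin\theta_1\sin\theta_2,
\]
where the $l_{ji}$ are linear forms over $\rr[T_1,T_2]$. Averaging over the four substitutions $(\theta_1,\theta_2)\mapsto(\pm\theta_1,\pm\theta_2)$ removes the cross terms and leaves the polynomial identity
\[
q=\sum_{j=1}^{20r}\Bigl(l_{j0}^2+(1-T_1^2)l_{j1}^2+(1-T_2^2)l_{j2}^2+(1-T_1^2)(1-T_2^2)l_{j3}^2\Bigr).
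\]
Substitute $T=t$ and $z=e$. The elements $1-t_1^2$, $1-t_2^2$ and their product are strictly positive on $X(A)$, so each has length at most $512$ by Theorem~\ref{generalthm}. Hence $\ell(f)\le20r(1+3\cdot512)$, and $r$ does not depend on $f$.
\end{proof}

\subsection{Proof of Theorem \ref{smooththm}}\label{smoothproof}
The bound for the torus is the case $r=1$ of Corollary~\ref{toruscor}. For a general nonsingular surface, let $f\in A$ be a nonzero sum of squares. Lemma~\ref{gramlmm} with $r=1$ gives $f=g^TMg$, where $g\in A^4$ and $M$ is positive definite on $X(A)$.

Let $w_1,\ldots,w_{10}\in\rr^4$ be the four standard basis vectors and their six pairwise sums. The matrices $w_iw_i^T$ form a basis of the real symmetric $4\times4$ matrices. Choose $\ep>0$ so that $M-\ep\sum_iw_iw_i^T$ is positive definite on $X(A)$. Its positive square root is continuous, and so can be approximated uniformly by a $4\times4$ matrix $L$ over $A$. Write
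\[
M-L^TL=\sum_{i=1}^{10}c_i\,w_iw_i^T,\qquad c_i\in A.
\]
If the approximation is close enough, each $c_i$ is within $\ep/2$ of $\ep$ on $X(A)$. Then $\ell(c_i)\le512$ by Theorem~\ref{generalthm}. Since
\[
f=(Lg)^T(Lg)+\sum_{i=1}^{10}c_i\,(w_i^Tg)^2,
\]
we conclude that $\ell(f)\le4+10\cdot512=5124$. \qed

\end{document}
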